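# Adaptive Noise Addition Simulates Every Finite Purely Private Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Secure implementations of differential privacy add data-independent integer noise to an integer query. This report determines what can be built by repeating that operation adaptively, when every noisy answer is published and computation is unrestricted. Every $\epsilon$-differentially private mechanism with finite domain and range is exactly a post-processing of geometric noise additions whose whole transcript is $(\epsilon+\eta)$-differentially private, for any $\eta>0$. With only $k$ rounds, $N$ possible outputs, $\epsilon\le1$ and a fixed total variation error in $(0,1/4]$, the privacy parameter grows in the worst case by a factor of $\Theta((\log N)^{1/k})$. Geometric noise attains this factor, and no noise distribution on any countable abelian group improves its order. In this setting a constant factor therefore takes $\Theta(\log\log N)$ rounds.

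## Contents

1. Introduction
2. Geometric Noise
3. From Mechanisms to Noise Protocols
4. Exact Simulation
5. Simulation in Few Rounds
6. A Lower Bound for Arbitrary Noise

# 1 Introduction

Floating point noise can destroy the guarantees of differential privacy (DP) [DMNS06, Mir12]. Google's report on secure noise generation [Goo20] avoids this by rounding the query to a grid, adding integer noise drawn without looking at the data, and treating everything afterwards as post-processing. It does so for the Laplace and Gaussian mechanisms and suggests that others may fit the same design. The design is attractive because the sampler never touches the data and nothing after the addition has to be trusted. But many mechanisms, such as the exponential mechanism [MT07], are not given in this form.

We ask how much of pure DP the design can express. With enough rounds of adaptivity, the geometric sampler of [Goo20] reproduces every finite mechanism exactly, at arbitrarily small extra privacy cost (Theorem 1). With a bounded number of rounds and a fixed simulation error, we determine the worst-case cost up to a constant factor, over all possible discrete samplers (Theorems 2 and 3). These are statements about expressive power. We do not claim that the queries can be computed efficiently or that they fit in 64 bits.

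Earlier optimality results for additive noise concern a single query [GRS09, GV12]. Known limitations concern universal optimality [BN10], noise that exactly meets a privacy constraint [AD22], partition selection [HM26], and linear queries [AFN+26]. The closest work is on Steinke's question of performing selection by noise addition [Ste25]. Among $N$ candidates, Leeman and Manurangsi [LM25] obtain error $\tilde O(\log N)$ from Gaussian noise under concentrated DP, while for Laplace noise they report Steinke's $O(\log^2N)$. Both papers add up the budgets of the individual queries. We measure the actual privacy of the transcript, which can be much better, so our upper bounds do not apply to their accounting. To our knowledge, the lossless adaptive simulation and the trade-off over all numbers of rounds are new. Borrowed techniques are credited where they are used.

# 2 Geometric Noise

Throughout, $X$ is a finite set of databases whose neighbor relation forms a connected graph. A mechanism $M$ has a finite range $Y$ and probabilities $p(y|x)$. It is $\epsilon$-DP if $p(y|x)\le e^\epsilon p(y|x')$ for all $y$ and all neighbors $x,x'$. After deleting outputs that never occur, $p_{\min}=\min_{x,y}p(y|x)$ is positive.

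Let the resolution $r$ be a power of two. *Geometric noise of rate $\lambda$* takes the value $z\in r\mathbb Z$ with probability proportional to $e^{-\lambda|z|}$. Up to scaling by $r$, this is the integer sampler of [Goo20, Section 4], and we assume that it is sampled exactly. It is symmetric, and

$$\Pr[Z\ge s]\le e^{-\lambda s}\qquad(s\ge0).\tag{1}$$

Let $f$ be a vector query whose values are dyadic rationals. Choose $r$ so that they all lie in $r\mathbb Z$, and add independent noise of rate $\lambda$ to each coordinate. The answer $w$ then has probability

$$c\cdot\exp(-\lambda\|w-f(x)\|_1),\tag{2}$$

where $c$ does not depend on $x$.

# 3 From Mechanisms to Noise Protocols

**Noise protocols.** A *noise protocol* first draws public coins and then proceeds in rounds. In each round, the coins and the earlier answers determine a countable abelian group $G$, a deterministic query $F:X\to G$ and a distribution $\nu$ on $G$. The protocol publishes $F(x)+Z$ for a fresh $Z\sim\nu$. The decision to stop and the output also depend only on the coins and the answers. The protocol is *geometric* if every round adds independent geometric noise to the coordinates of a vector.

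**Privacy and error.** The protocol is *$\epsilon'$-private* if, for every value of the coins, the sequence of all answers is $\epsilon'$-DP. Asking this only of the output would be vacuous, since the protocol could read $x$ without noise. The protocol *simulates $M$ with error $\beta$* if, for every $x$, its output is within total variation distance $\beta$ of $M(x)$. The error affects only utility: privacy always holds with $\delta=0$.

**Theorem 1** (Exact simulation). *For every $\epsilon$-DP mechanism $M$ and $\eta\in(0,1]$, some $(\epsilon+\eta)$-private geometric protocol simulates $M$ with error zero. It releases one number per round, and its expected number of rounds is $O\big(\eta^{-4}\ln^5\frac{2|X|}{\eta\,p_{\min}}\big)$.*

**Theorem 2** (Few rounds). *For every $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. For all $k\ge1$ and $N\ge2$, every $\epsilon$-DP mechanism with at most $N$ outputs is simulated with error $\beta$ by a $k$-round geometric protocol that is $C_\beta(\log_2N)^{1/k}\epsilon$-private.*

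**Theorem 3** (Lower bound). *Let $\epsilon\in(0,1]$, and let $k\ge1$ and $R\ge1000$ be integers. There is a mechanism with $2^{R^k}$ outputs, on databases whose neighbors differ in one record, such that:*

*(a) it is the output of an $\epsilon$-private geometric protocol with $k+1$ rounds;*

*(b) no $k$-round noise protocol that is $(R\epsilon/1000)$-private simulates it with error $1/4$.*

**Corollary 4.** *Fix $\beta\in(0,1/4]$. For $\epsilon\in(0,1]$, $N\ge2$ and $k\ge1$, consider the factors $B$ such that every $\epsilon$-DP mechanism with at most $N$ outputs has a $k$-round, $B\epsilon$-private simulation with error $\beta$. Their infimum is $\Theta((\log_2N)^{1/k})$, with constants depending only on $\beta$.*

*Proof.* Theorem 2 gives the upper bound. If $R=\lfloor(\log_2N)^{1/k}\rfloor\ge1000$, Theorem 3 gives the lower bound. Otherwise it suffices to show $B\ge1/10$.

Take $n=\lceil8/\epsilon\rceil\le 9/\epsilon$ one-bit records, add noise of rate $\epsilon$ to their sum, and compare the result with $n/2$. On the two constant databases this returns the common bit with probability at least $0.98$, by (1). A simulation does so with probability at least $0.73$. Hence $e^{9B}\ge0.73/0.27$. □

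For example, apply Theorem 2 to the exponential mechanism. With probability $0.9$, an $\epsilon$-private geometric protocol with $k$ rounds selects among $N$ sensitivity-one scores with error $O((\log N)^{1+1/k}/\epsilon)$. For $k\ge\log_2\log_2N$, this matches the exponential mechanism up to a constant.

# 4 Exact Simulation

Imagine drawing $y\sim M(x)$ and publishing many faint hints about $y$. The hints are as private as $M$, and together they identify $y$. Given the earlier hints, the next one is a nearly fair sign whose bias is a known function of $x$. We imitate that sign by adding noise to its bias. This is a discrete version of the Föllmer process and of stochastic localization [Föl85, Eld13].

The imitation leaks slightly more than the hint. We track the excess exactly and stop if it becomes large, in the spirit of a privacy filter [RRUV16].

**Lemma 5.** *Let $M$ be $\epsilon$-DP, let $\kappa\in(0,1/10]$, and put $\zeta=\kappa p_{\min}$ and $H=\ln(2|X|/\zeta)$. There is an $(\epsilon+4\kappa)$-private geometric protocol with $O(H^5/\kappa^4)$ scalar rounds whose output probabilities satisfy $|Q(y|x)/p(y|x)-1|\le4\kappa$ for all $x,y$.*

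*Proof.* Let $h$ be the largest power of two at most $(\kappa/(C_0H))^2$, where $C_0$ is a large absolute constant, and let $T=\lceil64H/h^2\rceil$. Let $\nu$ be geometric noise of rate 1 and resolution $h^2$. The coins are independent uniform signs $\xi_t(y)$, for $t\le T$ and $y\in Y$.

Writing $W_t$ for the answers and taking $\operatorname{sgn}0=0$, define

$$w_t(y)=\prod_{i\le t}\big(1+h\,\xi_i(y)\operatorname{sgn}W_i\big),\qquad I_t(x)=\sum_yp(y|x)\,w_t(y),$$

$$m_t(x)=\frac{\sum_yp(y|x)\,w_{t-1}(y)\,\xi_t(y)}{I_{t-1}(x)}\in[-1,1].$$

The query $f_t(x)$ is $h\,m_t(x)$ rounded toward zero to a multiple of $h^2$, and the noise is $\nu$. Put

$$J_t(x)=\prod_{i\le t}\frac{\nu(W_i-f_i(x))}{\nu(W_i)},\qquad D_t(x)=\ln\frac{J_t(x)}{I_t(x)}.$$

As soon as $\max_{x'\in X}|D_t(x')|>\kappa$, the protocol aborts with a fixed output. This rule does not refer to the true database. If there is no abort in $T$ rounds, the output is a $\hat y$ maximizing $\sum_t\xi_t(\hat y)\operatorname{sgn}W_t$.

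*One step.* Fix the coins, the past and a database $x'$. The increment of $D_t(x')$ is $d=\ln(a/b)$, where

$$a=e^{|W|-|W-f_t(x')|},\qquad b=1+h\,m_t(x')\operatorname{sgn}W.$$

Always $|d|\le3h$. If $|W|>h$, then $\ln a=f_t(x')\operatorname{sgn}W$, so $|d|\le2h^2$. Since $\nu(|W|\le h)=O(h)$,

$$\mathbb E_\nu|d|=O(h^2),\qquad\mathbb E_\nu d^2=O(h^3).$$

Both $a$ and $b$ have $\nu$-mean 1, so $b(e^d-1)$ has $\nu$-mean 0. Let $g$ be any density with respect to $\nu$ such that $|g-1|\le2h$. Then $gd=b(e^d-1)+O(h|d|+d^2)$, and therefore $\mathbb E_\nu[gd]=O(h^3)$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain

$$\mathbb E_\nu\big[g\,e^{\pm d/\sqrt h}\big]\le e^{C_1h^2}\tag{3}$$

for an absolute constant $C_1$.

*Privacy.* A complete transcript of length $t$ has probability $J_t(x)\prod_i\nu(W_i)$. Even if it ends in an abort, $|D_t(x)|\le\kappa+3h\le2\kappa$ for all $x$. The function $I_t$ is a positive combination of the functions $p(y|\cdot)$, so it changes by a factor of at most $e^\epsilon$ between neighbors. Hence $J_t$ changes by a factor of at most $e^{\epsilon+4\kappa}$.

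*Accuracy.* For the analysis, let the rounds continue after an abort. We compare the real law of the answers with the following *ideal* law: draw $y\sim M(x)$, then draw the $W_t$ independently with probabilities $\nu(w)(1+h\,\xi_t(y)\operatorname{sgn}w)$. Given the coins, a sequence of $t$ answers has ideal probability $I_t(x)\prod_i\nu(W_i)$.

Under either law, the density of the next answer given the past is within $2h$ of 1. By (3), the maximal inequality for nonnegative supermartingales, and a union bound over $x'$ and the two signs, the abort probability under either law is at most

$$2|X|\exp\big(C_1h^2T-\kappa/\sqrt h\big)\le2|X|e^{-H}=\zeta,$$

provided that $C_0$ is large enough.

Under the ideal law given $y$, for each $y'\ne y$ the variables $(\xi_t(y)-\xi_t(y'))\operatorname{sgn}W_t$ are independent, lie in $[-2,2]$, and have mean $h\,\nu(W\ne0)\ge h/2$. Hoeffding's inequality and $|Y|\le1/p_{\min}$ give $\Pr[\hat y\ne y]\le|Y|e^{-h^2T/32}\le\zeta$.

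On transcripts without an abort, the two laws agree within a factor of $e^\kappa$. Thus

$$e^{-\kappa}\big(p(y|x)-2\zeta\big)\le Q(y|x)\le e^\kappa\big(p(y|x)+\zeta\big)+\zeta.$$

Since $\zeta\le\kappa\,p(y|x)$, the lemma follows. □

*Proof of Theorem 1.* Let $\kappa=\eta/100$, $\kappa_i=\kappa/(i+1)^2$ and $M_0=M$. Given $M_i$, let $Q_i$ be the output law from Lemma 5 with parameter $\kappa_i$, and set $M_{i+1}=2M_i-Q_i$.

Each probability of $M_{i+1}$ is that of $M_i$ times a factor in $[1-4\kappa_i,1+4\kappa_i]$, and the probabilities still sum to 1. Since $\sum_i5\kappa_i\le9\kappa$, every $M_i$ is a mechanism within a factor of $e^{9\kappa}$ of $M$. It is therefore $(\epsilon+18\kappa)$-DP, with all probabilities at least $p_{\min}/2$. The protocol for $Q_i$ is $(\epsilon+22\kappa)$-private.

From $M_i=(Q_i+M_{i+1})/2$ we get $M=\sum_{i\ge0}2^{-i-1}Q_i$. Use the public coins to choose $i$ with probability $2^{-i-1}$, and run only the protocol for $Q_i$. Its number of rounds is at most the stated bound times a polynomial in $i$, which gives the claimed expectation. □

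## 4.1 Discussion

The proof never adds up the privacy parameters of the rounds. It keeps the likelihood of the transcript close to the cone generated by the functions $p(y|\cdot)$, and every nonzero function in that cone satisfies the $\epsilon$-DP constraint. The drawback is that the steps are tiny. The next section takes large steps and repairs the likelihood after each one.

# 5 Simulation in Few Rounds

There are two ingredients. The first is a random tree of sets of databases, in which siblings are farther apart at deeper levels. Wider separation lets a round read more bits, so the protocol can descend quickly. The second is a test that keeps the privacy losses of the levels from accumulating.

Round $\epsilon$ up to a power of two, which costs a factor of at most 2. Replace each edge of the neighbor graph by a segment of length $\epsilon$, and let $\operatorname{dist}$ be the path metric on the resulting space $\bar X$. We define our functions on all of $\bar X$, although the protocol uses them only on $X$. They are continuous and piecewise linear, so a bound on their slopes is a Lipschitz bound.

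Let $\gamma$ be the largest power of two at most $\beta/32$. Let $R$ be the least power of 4 that is at least $\max\{R_0,(\log_2N)^{1/k}\}$, where $R_0$ is sufficiently large in terms of $\beta$. Set

$$\rho_j=\gamma R^{j-1},\qquad\lambda=4R/\gamma,\qquad\text{so that}\qquad\lambda\rho_j=4R^j.$$

Consider a tree of depth $k$. For $j<k$, each node at depth $j-1$ has $2^{R^j}$ children. Each node at depth $k-1$ has one child for each $y\in Y$, labeled $y$. It thus has at most $2^{R^k}$ children.

**Lemma 6** (Cores). *There is a random assignment of a core $C_u\subseteq X$ to each node $u$ such that:*

1. *the root has core $X$, and the core of a child is contained in that of its parent;*
2. *the cores of siblings at depth $j$ are at distance at least $4\rho_j$;*
3. *for each $x$ there is a random leaf whose label has law $M(x)$ and whose core contains $x$ with probability at least $1-\beta/2$.*

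The construction uses exponential clocks, as in the Poisson functional representation [LE18], which was applied to DP in [LCÖL24]. The idea of first selecting a random subproblem with a large gap is from [LM25]. Querying a distance to instability goes back to [DL09].

The cores are the public coins. Algorithm 1 builds a path $u_0,u_1,\dots,u_k$ from the root, using two kinds of query.

**Locating query $j$.** For each child $v$ of $u_{j-1}$, release

$$f_v(x)=\min\big\{\rho_j,\ \max\{0,\ 2\rho_j-\operatorname{dist}(x,C_v)\}\big\}$$

with noise of rate $\lambda$. An empty core gives $f_v=0$. Let $W$ be the answer, and let $u_j$ index a largest coordinate. By (2), the log-likelihood of $W$ is a constant plus

$$q_j(x)=\lambda\|W-\rho_je_{u_j}\|_1-\lambda\|W-f(x)\|_1,$$

where $e_{u_j}$ is a unit vector. When $C_{u_j}$ is nonempty, put $\Delta_j(x)=\operatorname{dist}(x,C_{u_j})$. By property 2, at most one coordinate of $f$ is nonzero at any point, and $f=\rho_je_{u_j}$ where $\Delta_j\le\rho_j$. Hence

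$$q_j\text{ is }\lambda\text{-Lipschitz},\qquad|q_j|\le2\lambda\rho_j,\qquad q_j=0\text{ where }\Delta_j\le\rho_j.\tag{4}$$

**Repair test $j$.** Starting from $\Lambda_0=0$, define

$$\Gamma_j=-6\lambda\min\{\Delta_j,\rho_j\},\qquad D_j=\Lambda_{j-1}+q_j-\Gamma_j.$$

Release $d=R^{j/2}$ copies of $D_j(x)$, each with noise of rate $1/d$, and call the answers $W'_1,\dots,W'_d$. The test *passes* if every answer is at most $R^j$ and at most $(1+j^{-2})d/2$ answers are positive. Define

$$\psi_j(s)=\frac1d\sum_{i=1}^d\big(|W_i'-s|-|W_i'|\big),\qquad\Lambda_j=\Lambda_{j-1}+q_j-\psi_j(D_j).$$

By (2), $\Lambda_j$ is, up to a constant, the log-likelihood of the first $j$ locating queries and the first $j$ tests. By induction, all queries take dyadic values on $X$.

**Algorithm 1** Simulation in $k$ rounds

```
1: Draw the cores and let u_0 be the root.
2: for j = 1, ..., k do
3:     In one round, ask locating query j and, if j > 1, repair test j-1.
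4:     if the test fails or the core of u_j is empty then
5:         return a fixed element of Y
6: return the label of u_k
```

Both queries in line 3 are determined by the first $j-1$ rounds.

**Lemma 7** (Repair). *Suppose that $C_{u_j}$ is nonempty and that tests $1,\dots,j-1$ pass. Then $D_j=0$ on $C_{u_j}$. If test $j$ also passes, then $\Lambda_j$ is $162\lambda$-Lipschitz.*

## 5.1 Putting things together

*Proof of Theorem 2.* Suppose that the protocol ends after round $j$. If $j=1$, the log-likelihood is $q_1$ up to a constant, and this is $\lambda$-Lipschitz. Otherwise tests $1,\dots,j-2$ passed, and the log-likelihood is a constant plus

$$(\Lambda_{j-2}+q_{j-1})-\psi_{j-1}(D_{j-1})+q_j.$$

The bracket is $163\lambda$-Lipschitz by Lemma 7, so $D_{j-1}$ is $169\lambda$-Lipschitz. The function $\psi_{j-1}$ is 1-Lipschitz whether or not its test passes. The whole expression is therefore $333\lambda$-Lipschitz. Neighbors are at distance $\epsilon$, so the protocol is $333\lambda\epsilon$-private, which has the required order.

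For accuracy, suppose that $x$ lies in the core of a leaf and that the protocol has followed the path to this leaf so far. Locating query $j$ stays on the path unless some noise coordinate has magnitude at least $\rho_j/2$. By (1), this has probability at most $2\cdot2^{R^j}e^{-2R^j}$. If it stays on the path, then $D_j(x)=0$, so the answers to test $j$ are pure noise. By (1) and Hoeffding's inequality, the test fails with probability at most

$$R^{j/2}e^{-R^{j/2}}+e^{-R^{j/2}/(2j^4)}.$$

Summed over all $j\ge1$, these bounds tend to zero as $R\to\infty$. They total at most $\beta/2$ when $R_0$ is large. Property 3 of Lemma 6 completes the proof. □

## 5.2 Proof of Lemma 6

For $j<k$, let $K_j$ be the number of nodes at depth $j$. Give each leaf $\ell$ an independent standard exponential variable $E_\ell$. If its label is $y$, put $t_\ell(x)=K_{k-1}E_\ell/p(y|x)$. For any node $u$, let $t_u$ be the minimum of $t_\ell$ over the leaves below $u$. Since $M$ is $\epsilon$-DP, $\ln t_u$ is 1-Lipschitz on $X$.

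The root has core $X$. For a node $v$ at depth $j$ with parent $u$, define

$$C_v=\{x\in C_u:\ t_{v'}(x)\ge e^{4\rho_j}t_v(x)\text{ for every sibling }v'\ne v\}.$$

Property 1 is immediate. The function $\ln(t_{v'}/t_v)$ is 2-Lipschitz, at least $4\rho_j$ on $C_v$, and at most $-4\rho_j$ on $C_{v'}$. This gives property 2.

Fix $x$. The $t_\ell(x)$ are independent exponential clocks of total rate 1. The first rings at a time $t^*$ of mean 1, and its leaf $\ell^*$ has a label with law $M(x)$. The leaves below a node at depth $j-1$ have total rate $1/K_{j-1}$.

If $x\notin C_{\ell^*}$, then for some $j$ another leaf below the ancestor of $\ell^*$ at depth $j-1$ rings before time $e^{4\rho_j}t^*$. By memorylessness, this has probability at most $(e^{4\rho_j}-1)/K_{j-1}$. For $j=1$ the bound is at most $8\gamma\le\beta/4$. For $j\ge2$ it is at most $e^{4\gamma R^{j-1}}2^{-R^{j-1}}\le e^{-R^{j-1}/2}$, and these terms total at most $\beta/4$ when $R_0$ is large. □

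## 5.3 Proof of Lemma 7

Put $\Gamma_0=0$. We show by induction that if tests $1,\dots,j$ pass, then

1. $\Lambda_j=0$ on $C_{u_j}$;
2. $\Lambda_j\ge\Gamma_j$ everywhere;
3. the slopes of $\Lambda_j$ have magnitude at most $L_j=6\lambda\prod_{i\le j}(1+2/i^2)$.

Note that $L_j\le6\lambda e^{\pi^2/3}\le162\lambda$. The case $j=0$ is trivial, so assume the three statements for $j-1$.

On $C_{u_j}$ the functions $\Lambda_{j-1}$, $q_j$ and $\Gamma_j$ all vanish. Hence $D_j=0$ and $\Lambda_j=0$ there, whatever the answers to test $j$.

The cores are nested and $\rho_j$ increases, so $\Gamma_{j-1}\ge\Gamma_j$. Where $\Delta_j\le\rho_j$, we have $q_j=0$ and thus $D_j\ge\Gamma_{j-1}-\Gamma_j\ge0$. Where $\Delta_j\ge\rho_j$, we use $\Gamma_{j-1}\ge-3\lambda\rho_j$ and (4) to get

$$D_j\ge-3\lambda\rho_j-2\lambda\rho_j+6\lambda\rho_j=4R^j.\tag{5}$$

So $D_j\ge0$ everywhere. Since $\psi_j(s)\le s$ for $s\ge0$, we have $\Lambda_j=\Gamma_j+D_j-\psi_j(D_j)\ge\Gamma_j$.

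Now suppose that test $j$ passes. Then the slopes of $\psi_j$ on $[0,\infty)$ lie in $[-j^{-2},1]$, and they equal 1 beyond $R^j$. There are two regions.

- Where $\Delta_j\ge\rho_j$, inequality (5) shows that $\Lambda_j$ is $\Gamma_j$ plus a constant. Its slopes have magnitude at most $6\lambda$.
- Where $\Delta_j\le\rho_j$, we have $\Lambda_j=\Lambda_{j-1}-\psi_j(\Lambda_{j-1}-\Gamma_j)$. Its slope is $(1-\theta)\Lambda_{j-1}'+\theta\,\Gamma_j'$ for some $\theta\in[-j^{-2},1]$. This has magnitude at most $(1+2/j^2)L_{j-1}=L_j$. □

# 6 A Lower Bound for Arbitrary Noise

The hard task is pointer chasing. It is the standard example for round hierarchies in communication complexity [NW93], and it has also been used for local privacy [JMR20]. Those lower bounds rely on each party seeing only part of the input. Here every query sees the whole database and can follow all the pointers itself. The obstruction comes from the following consequence of additivity.

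**Lemma 8** (Shifts). *Let $(G,F,\nu)$ be used by an $\epsilon'$-private protocol after a history of positive probability. Suppose that $x_1,x_2$ are at most $n$ neighbor steps apart, and that the same holds for $x_1',x_2'$. Then for all $z\in G$,*

$$\nu\big(z+F(x_1)-F(x_1')\big)\le e^{4\epsilon'n}\,\nu\big(z+F(x_2)-F(x_2')\big).$$

*Proof.* If the history is $\tau$, then $\nu(w-F(x))=\Pr[\tau,w\mid x]/\Pr[\tau\mid x]$. This changes by a factor of at most $e^{2\epsilon'}$ between neighbors, for every $w$. So for neighbors $x,x'$, translation by $F(x)-F(x')$ changes $\nu$ by at most that factor at every point of $G$. As $G$ is abelian, the two arguments in the statement differ by at most $2n$ such translations. □

**The task.** Let $a_0=R$ and $a_t=R^t$ for $1\le t\le k$. An *instance* consists of a pointer $V_0\in\{0,1\}^{a_0}$ and tables $T_t:\{0,1\}^{a_{t-1}}\to\{0,1\}^{a_t}$ for $1\le t\le k$. Put $V_t=T_t[V_{t-1}]$. The goal is to find $V_k$.

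A database has a block of $n_{0,i}=\lceil8i/\epsilon\rceil$ one-bit records for each $i\le R$. For each $t\le k$, it also has a block of $n_t=\lceil4a_t/\epsilon\rceil$ records, each of which is a table of the same shape as $T_t$. The set $X$ consists of all such databases. An instance is represented by filling each block with copies of the corresponding bit of $V_0$ or the corresponding table. Since $\epsilon\le1$,

$$\epsilon\,n_{0,i}\le9i,\qquad\epsilon\,n_t\le5a_t.\tag{6}$$

**What the protocol knows.** Let $B=R/1000$ and $\epsilon'=B\epsilon$. Fix the coins of an $\epsilon'$-private $k$-round protocol, and pad it with trivial rounds if it stops early. Draw the instance uniformly at random, and let $\tau_t$ be the first $t$ answers.

Let $\pi_t$ be the conditional law of $V_t$ given $\tau_t$, $V_0$ and all the tables other than $T_t$. Define

$$p_t=\Pr\big[\pi_t(V_t)>2^{-a_t/2}\big].$$

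**Lemma 9** (First round). *$p_1\le0.43$.*

**Lemma 10** (Later rounds). *For $1\le t<k$, we have $p_{t+1}\le p_t+(R+1)2^{-a_t/2}$.*

## 6.1 Putting things together

*Proof of Theorem 3.* Define the mechanism by the following protocol. The first round releases the sum of each one-bit block with noise of rate $\epsilon$. Comparing each sum with half its block size gives an estimate $\hat V_0$. Round $t+1$ releases the histogram of the entries at address $\hat V_{t-1}$ in table block $t$, with noise of rate $\epsilon/2$. A largest coordinate gives $\hat V_t$. The output is $\hat V_k$.

For a fixed transcript, each record affects the likelihood of only one round, and by a factor of at most $e^\epsilon$. This proves (a). By (1), on any instance the output differs from $V_k$ with probability at most

$$\sum_{i\ge1}e^{-4i}+\sum_{t\ge1}2\cdot2^{a_t}e^{-a_t}<0.02.$$

Now consider the $k$-round protocol. Its output is a function of $\tau_k$, so it equals $V_k$ with probability at most $p_k+2^{-a_k/2}$. By Lemmas 9 and 10, and since $R\ge1000$, this is less than $1/2$. The bound holds for every value of the coins. A simulation with error $1/4$ would succeed with probability at least $0.73$, so (b) follows. □

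## 6.2 Proof of Lemma 9

The idea is that information about the entry at address $V_0$ forces nearly as much information about other entries, and privacy limits the total.

Condition on $T_2,\dots,T_k$. Write $T=T_1$, and write the first answer as $W=F(V_0,T)+Z$. For an address $v$ and a set $S$ of addresses, let $K(v,S)$ be the mutual information, in nats, between $T|_S$ and $W$ when $V_0=v$. Explicitly,

$$K(v,S)=\mathbb E_{T,Z}\ln\frac{\mathbb E_{T'}\big[\nu(Z+F(v,T)-F(v,T'))\ \big|\ T'|_S=T|_S\big]}{\mathbb E_{T'}\big[\nu(Z+F(v,T)-F(v,T'))\big]},$$

where $T'$ is a uniform table. Let $v^{(i)}$ be $v$ with bit $i$ flipped. Applying Lemma 8 to every term of the numerator and the denominator, and then (6), gives

$$|K(v,S)-K(v^{(i)},S)|\le8\epsilon'n_{0,i}\le72Bi.\tag{7}$$

Let $S_i(v)$ be the set of addresses that agree with $v$ outside the first $i$ bits. Let $\bar K_i$ be the average of $K(v,S_i(v))$ over $v$. The set $S_i(v)$ is the disjoint union of $S_{i-1}(v)$ and $S_{i-1}(v^{(i)})$. The entries of $T$ are independent, so mutual information is superadditive over these two parts. With (7), this gives

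$$K(v,S_i(v))\ge K(v,S_{i-1}(v))+K(v^{(i)},S_{i-1}(v^{(i)}))-72Bi.$$

Hence $\bar K_i\ge2\bar K_{i-1}-72Bi$. Changing $T$ changes only $n_1$ records, so $\bar K_R\le\epsilon'n_1\le5BR$. Therefore

$$\bar K_0\le2^{-R}\cdot5BR+72B\sum_{i\ge1}i\,2^{-i}\le145B.$$

Now $\bar K_0=\mathbb E\ln(2^R\pi_1(V_1))$. The negative part of this logarithm has expectation at most 1, because $s\ln(1/s)\le1$ on $(0,1]$. Markov's inequality, averaged over $T_2,\dots,T_k$, gives

$$p_1\le\frac{146B}{(R/2)\ln2}\le0.43.\qquad\square$$

## 6.3 Proof of Lemma 10

Write $A=T_t$, $T=T_{t+1}$, $\tau=\tau_t$, $a=a_t$ and $a'=a_{t+1}=Ra$. Let $U$ be the rest of the instance, which determines $V_{t-1}$. Let $F$ and $\nu$ be the query and noise distribution used after $\tau$.

Draw $(U,T,\tau)$ from its true law. Given these, draw $A^1$ and $A^2$ independently from the conditional law of $A$, and independently draw a *single* noise value $Z\sim\nu$. For $i=1,2$, put

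$$W^i=F(U,A^i,T)+Z,\qquad V^i=A^i[V_{t-1}].$$

Each tuple $(U,A^i,T,\tau,W^i)$ has the law of a true execution.

*The two posteriors are close.* In execution $i$, the conditional law of table $t+1$ given $(U,A^i,\tau,W^i)$ is

$$\mu^i(T')\ \propto\ \Pr[\tau\mid U,A^i,T']\cdot\nu\big(Z+F(U,A^i,T)-F(U,A^i,T')\big).$$

Between $i=1$ and $i=2$, the first factor changes by a factor of at most $e^{\epsilon'n_t}$. By Lemma 8, the second changes by a factor of at most $e^{4\epsilon'n_t}$. After normalizing and using (6),

$$\mu^2\le e^{10\epsilon'n_t}\mu^1\le e^{50Ba}\mu^1\le2^{a'/4}\mu^1.\tag{8}$$

*The first execution exposes few entries.* For each address $v\in\{0,1\}^a$, let $\mathcal L(v)$ be the set of values $c$ such that $\mu^1\{T':T'[v]=c\}>2^{-3a'/4}$. It has at most $2^{3a'/4}$ elements. Let

$$E=\{v:\ T[v]\in\mathcal L(v)\}.$$

Condition on $(U,A^1,\tau,W^1)$. The lists are then fixed and $T$ has law $\mu^1$. By privacy and (6), $\mu^1$ is at most $e^{5Ba'}$ times the uniform law. A union bound over sets of $R$ addresses gives

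$$\Pr[|E|\ge R]\le e^{5Ba'}\big(2^a\,2^{-a'/4}\big)^R\le2^{8Ba'-Ra'/8}\le2^{-a'}.\tag{9}$$

*The second execution rarely points to one of them.* Suppose that the event defining $p_{t+1}$ occurs in execution 2. This means that $\mu^2\{T':T'[V^2]=T[V^2]\}>2^{-a'/2}$. By (8), it follows that $V^2\in E$.

The set $E$ is determined by $(U,T,\tau,A^1,Z)$. Given these variables, $V^2$ has law $\pi_t$. So the conditional probability that $V^2\in E$ and $\pi_t(V^2)\le2^{-a/2}$ is at most $|E|\,2^{-a/2}$. Together with (9),

$$p_{t+1}\le\Pr[V^2\in E]\le p_t+R\,2^{-a/2}+2^{-a'}\le p_t+(R+1)2^{-a/2}.\qquad\square$$

# References

[AD22] Jordan Awan and Jinshuo Dong. Log-concave and multivariate canonical noise distributions for differential privacy. *arXiv:2206.04572*, 2022.

[AFN+26] Hilal Asi, Vitaly Feldman, Jelani Nelson, Huy L. Nguyen, Kunal Talwar, and Samson Zhou. Complexity of differentially private selection via federated APIs. *arXiv:2610.38789*, 2026.

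[BN10] Hai Brenner and Kobbi Nissim. Impossibility of differentially private universally optimal mechanisms. In *FOCS*, 2010.

[DL09] Cynthia Dwork and Jing Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[DMNS06] Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[Eld13] Ronen Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[Föl85] Hans Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems: Filtering and Control*. Springer, 1985.

[Goo20] Google Differential Privacy Team. Secure noise generation. Technical report, June 2020.

[GRS09] Arpita Ghosh, Tim Roughgarden, and Mukund Sundararajan. Universally utility-maximizing privacy mechanisms. In *STOC*, 2009.

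[GV12] Quan Geng and Pramod Viswanath. The optimal mechanism in differential privacy. *arXiv:1212.1186*, 2012.

[HM26] Charlie Harrison and Pasin Manurangsi. Optimal partition selection with Rényi differential privacy. *arXiv:2603.09167*, 2026.

[JMR20] Matthew Joseph, Jieming Mao, and Aaron Roth. Exponential separations in local differential privacy. In *SODA*, 2020.

[LCÖL24] Yanxiao Liu, Wei-Ning Chen, Ayfer Özgür, and Cheuk Ting Li. Universal exact compression of differentially private mechanisms. *arXiv:2405.20782*, 2024.

[LE18] Cheuk Ting Li and Abbas El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

[LM25] Ethan Leeman and Pasin Manurangsi. Nearly-optimal private selection via Gaussian mechanism. *arXiv:2511.06871*, 2025.

[Mir12] Ilya Mironov. On significance of the least significant bits for differential privacy. In *CCS*, 2012.

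[MT07] Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[NW93] Noam Nisan and Avi Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

[RRUV16] Ryan Rogers, Aaron Roth, Jonathan Ullman, and Salil Vadhan. Privacy odometers and filters: Pay-as-you-go composition. In *NIPS*, 2016.

[Ste25] Thomas Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, May 2025.
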